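# The Exact Price of Anarchy for Traffic Networks with Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case inefficiency of selfish routing in the mixed-autonomy model of Lazar, Coogan and Pedarsani. For road delays of degree at most $\sigma$ and asymmetry at most $k$, their main theorem bounds the Price of Anarchy (PoA) by $k^\sigma/(1-\xi)$, where $\xi=\sigma(\sigma+1)^{-(\sigma+1)/\sigma}$. We show that the PoA equals $k^\sigma$ if $k^\sigma\ge\sigma+1$ and $1/(1-k\xi)$ otherwise, and we find the exact bicriteria. We then find the exact PoA, under both of their capacity models, when autonomous vehicles never need more space than human-driven ones. In this case the order of growth in $k$ falls from $k^\sigma$ to $k^{\sigma(\sigma+1)/(2\sigma+1)}$. If, in addition, at least a fixed share of the demand of every origin-destination pair is human-driven, the PoA is bounded independently of $k$. These results follow from one formula, which bounds the inefficiency for any number of vehicle types and is exact whenever road loads are nondecreasing in each flow.

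## I. INTRODUCTION

A platooning vehicle and a human-driven vehicle occupy different amounts of road, and the difference varies from one road to another. A planner can exploit this by sending each type of vehicle where it causes the least congestion. Selfish users have no reason to sort themselves in this way. The resulting loss is measured by the Price of Anarchy (PoA), the worst ratio of total delay at equilibrium to minimum total delay.

Lazar, Coogan and Pedarsani [1] bound this loss using two parameters: the degree $\sigma$ of the delay functions and the largest ratio $k$ between the spaces that the two types occupy on a road. They prove

$$
\mathrm{PoA}\le \frac{k^\sigma}{1-\xi},\qquad\text{and}\qquad \mathrm{PoA}\le\frac1{1-k\xi}\ \text{ if }k\xi<1, \tag{1}
$$

where $\xi=\sigma(\sigma+1)^{-(\sigma+1)/\sigma}$. They give a network with PoA $k^\sigma$ and leave the gap open. That network has *two-sided* asymmetry: on one of its roads, an autonomous vehicle needs $k$ times the space of a human-driven one. Platooning more naturally leads to *one-sided* asymmetry, where this never happens. For one-sided affine networks, the lower and upper bounds of [1] have orders $\sqrt k$ and $k$.

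**Motivating Example.** Let $k=n^3$ with $n\ge1$, and let $x$ and $y$ denote human-driven and autonomous flow. Take two parallel roads with delays $c_1(x,y)=(kx+y)/k$ and $c_2(x,y)=(x+y)/n$. The demand is one human-driven unit and $n$ autonomous units. With the human drivers on road 1 and the autonomous vehicles on road 2, both delays are 1. This is an equilibrium of cost $n+1$. Exchanging the two types lowers the cost to $2/n$, which proves the following.

**Proposition 1.** *With affine delays and one-sided asymmetry at most $k$, the PoA exceeds $k^{2/3}/2$.*

We will show that $2/3$ is the correct exponent. Our contributions are:

1. a bound for any number of types and any traffic mix, which is exact for elementwise monotone loads (Theorem 1);
2. the exact PoA and bicriteria of the class studied in [1], for all $k,\sigma\ge1$ (Theorem 2);
3. the exact PoA under one-sided asymmetry for both capacity models (Theorem 3), and the best bound independent of $k$ for such networks given a minimum share of human drivers (Theorem 4);
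4. for linear spacing, the exact exponent of $k$ for any number of consistently ordered types (Theorem 5), and the exact PoA for two types when all roads have the same asymmetry (Theorem 6).

The upper bounds come from giving the equilibrium condition of each vehicle type its own weight. Proofs of lemmas are in the appendix.

## II. RELATED WORK

### A. Congestion Games and Wardrop Equilibria

We use Smith's description of equilibria by a variational inequality [4]. For one vehicle type, Roughgarden and Tardos [5] and Roughgarden [6] show that the PoA is $1/(1-\xi)$ and that parallel roads are the worst case. Theorem 1(b) is a multitype counterpart of the latter fact.

### B. Multiclass Traffic

Multiclass assignment goes back to Dafermos [7]. Perakis [8] bounds the PoA for asymmetric costs, and her affine bound has the same two-regime shape as Theorem 2. It requires a definiteness condition on the Jacobian that fails in mixed autonomy [1]. Kapoor and Shin [9] study type-dependent polynomial delays. For affine delays experienced equally by all types, their bound is tight up to a constant factor.

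### C. Price of Anarchy

Correa, Schulz and Stier-Moses [10] combine the variational inequality with an inequality for each road. Adding one free multiplier gives the $\lambda$-approach, or smoothness argument [11], [12]. Our Lemma 1 is an inequality of this kind with one multiplier per type. Using duality to match such bounds is an established idea in atomic games [13], [14]. Forcing a unique equilibrium by iterated dominance, as we do in Proposition 2, is also a known device [15].

### D. Autonomy

The closest work is [1], which extends the affine results of [2] and supplies our model. Besides (1), it bounds the bicriteria by $1+k\xi$. Lazar and Pedarsani [3] extend the affine case of (1) to any number of types, obtaining $4/(4-k)$ for $k\le3$ and $4k/3$ for $k>3$. To our knowledge these are the best previous bounds for the model. Mehr and Horowitz [16] show that equilibria behave differently when all roads have the same asymmetry. Kolarich and Mehr [17] bound the inefficiency of affine one-sided networks in which a planner routes the autonomous vehicles. Here all users are selfish.

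## III. NETWORK MODEL

A game consists of a finite directed network, finitely many origin-destination pairs, and a nonatomic demand of each of $M$ vehicle types for each pair. When $M=2$, type 1 is human-driven and type 2 is autonomous. A routing $z$ places a flow vector $z_i=(z_i^1,\dots,z_i^M)\ge0$ on road $i$, and $|z_i|$ denotes the sum of its entries. All types may use the same paths and experience the same delay $c_i(z_i)$. The social cost is $C(z)=\sum_i|z_i|\,c_i(z_i)$.

A routing $z$ is an *equilibrium* if it uses only shortest paths under the delays $c_i(z_i)$. A *$b$-routing* routes $b$ times every demand. If $z$ is an equilibrium and $q$ is a $b$-routing, the shortest-path property gives, for each type $j$ separately,

$$
\sum_i c_i(z_i)\,q_i^j\ \ge\ b\sum_i c_i(z_i)\,z_i^j . \tag{2}
$$

Let $\Delta$ be the probability simplex in $\mathbb R^M$. The *mix* of an equilibrium with $C(z)>0$ is

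$$
\theta=\frac1{C(z)}\sum_i c_i(z_i)\,z_i\in\Delta .
$$

It is the average of the demand compositions of the origin-destination pairs, each weighted by its total travel time. With a single pair, it is just the composition of the demand.

### A. Capacity Models

Each road has a continuous *spacing function* $H:\Delta\to(0,\infty)$, the average space per vehicle as a function of the traffic composition. Capacity is proportional to $1/H$. The *load* of a flow $z\ne0$ is $\ell(z)=|z|H(z/|z|)$, and $\ell(0)=0$.

In capacity model 1 of [1], autonomous vehicles platoon behind any vehicle. In model 2, they platoon only behind each other. Let $r$ be the ratio of nonplatooned to platooned spacing on a road. In units of the platooned spacing, model $m\in\{1,2\}$ has

$$
H_{m,r}(\alpha)=r-(r-1)\alpha_2^m .
$$

The corresponding loads are

$$
\ell_{1,r}(x,y)=rx+y,\qquad \ell_{2,r}(x,y)=rx+y+(r-1)\frac{xy}{x+y}. \tag{3}
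$$

**Definition 1.** A nonempty family $\mathcal H$ of spacing functions has *asymmetry at most $k$* if $H(\alpha)\le kH(\alpha')$ for all $H\in\mathcal H$ and $\alpha,\alpha'\in\Delta$. It is *elementwise monotone* if all its loads are nondecreasing in each argument.

Write $\mathcal H_m[k_0,k]=\{H_{m,r}:k_0\le r\le k\}$. The class $\mathcal C_{k,\sigma}$ of [1] corresponds to $\mathcal H_1[1/k,k]\cup\mathcal H_2[1/k,k]$, which has asymmetry at most $k$. One-sided asymmetry corresponds to $\mathcal H_m[1,k]$. Differentiating (3) shows that model 1 is always elementwise monotone, and that model 2 is so exactly when $r\ge1/2$. None of our upper bounds needs monotonicity.

### B. Delay Model

Fix a real $\sigma\ge1$. A *game over $\mathcal H$* has delays

$$
c_i(z_i)=t_i+a_i\,\ell_i(z_i)^{\sigma_i},\qquad t_i,a_i\ge0,\quad 1\le\sigma_i\le\sigma, \tag{4}
$$

where $\ell_i$ is the load of some $H_i\in\mathcal H$.

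**Definition 2.** The *PoA* of a class of games is the least $P$ such that $C(z)\le P\,C(q)$ for every game in the class, every equilibrium $z$ and every 1-routing $q$. The *bicriteria* is the infimum of the $b\ge1$ for which $C(z)\le C(q)$ holds for every such game and equilibrium and every $b$-routing $q$.

**Remark 1.** Like the examples of [1], ours allow $t_i=0$ with $a_i>0$. This does not affect the worst-case values. In our parallel networks every road has delay 1 at equilibrium. Replacing each $c_i$ by $\delta+(1-\delta)c_i$ preserves that equilibrium and changes the cost of any fixed routing by $O(\delta)$.

## IV. BOUNDING THE PRICE OF ANARCHY

Put $\eta=1+1/\sigma$, so that $\xi=\sigma(\sigma+1)^{-\eta}<1$. For $\pi\ge0$,

$$
\max_{u\ge0}\,u(\pi-u^\sigma)=\xi\pi^\eta,\quad\text{attained at } u=\Big(\frac{\pi}{\sigma+1}\Big)^{1/\sigma}. \tag{5}
$$

For a vector of weights $p\in[0,1]^M$, define

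$$
\Phi_p(\alpha)=\sup_{H\in\mathcal H,\ \alpha'\in\Delta}\frac{H(\alpha)}{H(\alpha')}\langle p,\alpha'\rangle^\eta .
$$

Let $\widehat\Phi_p$ be its concave envelope. That is, $\widehat\Phi_p(\theta)$ is the supremum of $\sum_i\lambda_i\Phi_p(\alpha^{(i)})$ over finite convex combinations $\sum_i\lambda_i\alpha^{(i)}=\theta$ of points of $\Delta$. Finally, let

$$
R(\theta,b)=\sup_{p\in[0,1]^M}\Big\{b\langle p,\theta\rangle-\xi\,\widehat\Phi_p(\theta)\Big\}.
$$

**Theorem 1.** *Let $\mathcal H$ have finite asymmetry, and let $\theta\in\Delta$ and $b\ge1$.*

*(a) In every game over $\mathcal H$, every equilibrium $z$ with mix $\theta$ and every $b$-routing $q$ satisfy $C(q)\ge R(\theta,b)\,C(z)$.*

*(b) Suppose that $\mathcal H$ is elementwise monotone, and let $\varepsilon>0$. Some game over $\mathcal H$ on parallel roads, with demand $\theta$, has an equilibrium $z$ in which every road has delay 1, so that $C(z)=1$, and a $b$-routing $q$ with $C(q)\le R(\theta,b)+\varepsilon$.*

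*In particular, an elementwise monotone family has $1/\mathrm{PoA}=\inf_\theta R(\theta,1)$.*

*Proof.* Part (a) rests on an inequality for one road.

**Lemma 1.** *Let $c$ have the form (4) and let $p\in[0,1]^M$. For all $z,q\in\mathbb R^M_{\ge0}$,*

$$
c(z)\langle p,q\rangle\le|q|\,c(q)+\xi\,|z|\,c(z)\,\Phi_p(z/|z|),
$$

*where the last term is 0 if $z=0$.*

For roads with $z_i\neq0$, put $\alpha^{(i)}=z_i/|z_i|$ and $\lambda_i=|z_i|c_i(z_i)/C(z)$. Then $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\alpha^{(i)}=\theta$. Multiply (2) by $p_j$, sum over $j$, and apply Lemma 1:

$$
b\langle p,\theta\rangle C(z)\le\sum_ic_i(z_i)\langle p,q_i\rangle\le C(q)+\xi C(z)\sum_i\lambda_i\Phi_p(\alpha^{(i)})\le C(q)+\xi C(z)\widehat\Phi_p(\theta).
$$

Taking the supremum over $p$ proves (a).

For (b), define a *configuration* to be a finite set of parallel roads of the form (4), with flows $z_i,q_i\ge0$ such that $\sum_iz_i=\theta$ and $c_i(z_i)=1$ for all $i$. For $d\in\mathbb R^M$, let $V(d)$ be the infimum of $C(q)$ over configurations with $\sum_iq_i\ge d$.

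**Lemma 2.** *The function $V$ is finite and convex on $\mathbb R^M$, and its subgradients lie in $[0,1]^M$.*

Let $p$ be a subgradient of $V$ at $b\theta$. Every configuration satisfies

$$
C(q)\ge V\Big(\sum_iq_i\Big)\ge V(b\theta)+\Big\langle p,\sum_iq_i-b\theta\Big\rangle. \tag{6}
$$

Choose any convex combination $\theta=\sum_i\lambda_i\alpha^{(i)}$ with all $\lambda_i>0$, any $H_i\in\mathcal H$, and any $\beta^{(i)}\in\Delta$. Put $\kappa_i=H_i(\alpha^{(i)})/H_i(\beta^{(i)})$ and $u_i=(\langle p,\beta^{(i)}\rangle/(\sigma+1))^{1/\sigma}$. Consider the configuration

$$
z_i=\lambda_i\alpha^{(i)},\qquad c_i(\cdot)=\Big(\frac{\ell_i(\cdot)}{\ell_i(z_i)}\Big)^\sigma,\qquad q_i=\lambda_i\kappa_iu_i\,\beta^{(i)}.
$$

Here $c_i(q_i)=u_i^\sigma$, so (5) and (6) give

$$
V(b\theta)\le b\langle p,\theta\rangle-\xi\sum_i\lambda_i\kappa_i\langle p,\beta^{(i)}\rangle^\eta .
$$

The supremum of the sum over all our choices is $\widehat\Phi_p(\theta)$. Hence $V(b\theta)\le R(\theta,b)$, and some configuration has $\sum_iq_i\ge b\theta$ and $C(q)\le R(\theta,b)+\varepsilon$. By elementwise monotonicity, deleting the surplus flow from $q$ does not increase its cost. ∎

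An affine upper bound on $\Phi_p$ also bounds $\widehat\Phi_p$. We therefore mostly use part (a) in the following form, valid for any $p\in[0,1]^M$:

$$
b\langle p,\alpha\rangle-\xi\Phi_p(\alpha)\ge\rho\ \text{ for all }\alpha\in\Delta\quad\Longrightarrow\quad C(q)\ge\rho\,C(z). \tag{7}
$$

Our explicit results use the following function of $d,s\ge0$:

$$
T(d,s)=\max_{0\le\pi\le1}\{d\pi-\xi s\pi^\eta\}=
\begin{cases}d^{\sigma+1}/s^\sigma,& s^\sigma>(\sigma+1)d^\sigma,\\ d-\xi s,&\text{otherwise.}\end{cases} \tag{8}
$$

It is continuous, homogeneous of degree one, strictly increasing in $d$, and nonincreasing in $s$, with $T(0,s)=0$. For $s>0$, we also have

$$
T(d,s)=\min_{0\le f\le d}\{f(f/s)^\sigma+d-f\}\le d^{\sigma+1}/s^\sigma, \tag{9}
$$

with minimizer $f=\min\{d,s(\sigma+1)^{-1/\sigma}\}$. Thus $T(d,s)$ is the least cost of splitting $d$ units between a road of delay $(f/s)^\sigma$ and a road of delay 1.

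**Theorem 2.** *For any number of types and any family with asymmetry at most $k$, every equilibrium $z$ and $b$-routing $q$ satisfy $C(q)\ge T(b,k)\,C(z)$. In $\mathcal C_{k,\sigma}$, equality is attained for every $b\ge1$, under either capacity model. The PoA and bicriteria of $\mathcal C_{k,\sigma}$ are therefore*

$$
\mathrm{PoA}=\begin{cases}\dfrac1{1-k\xi},&k^\sigma\le\sigma+1,\\[2mm] k^\sigma,&k^\sigma\ge\sigma+1,\end{cases}
\qquad
\text{bicriteria}=\begin{cases}1+k\xi,&k\le(\sigma+1)^\eta,\\ k^{\sigma/(\sigma+1)},&k\ge(\sigma+1)^\eta.\end{cases}
$$

*Proof.* For $p=(\pi,\dots,\pi)$ we have $\Phi_p\le k\pi^\eta$. Apply (7) and maximize over $\pi$. Example 1 in Section V gives equality. The PoA is then $1/T(1,k)$, and the bicriteria is the solution of $T(b,k)=1$. Both are evaluated by (8). ∎

The second bound in (1) is thus exact up to $k^\sigma=\sigma+1$, and beyond that point Theorem 2 strictly improves both bounds. It also lowers the multitype affine bound of [3] to $k$ for every $k>2$.

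With equal weights, (7) cannot distinguish one-sided from two-sided asymmetry, because $\Phi_p(1,0)=k\pi^\eta$ in both cases. Unequal weights give a bound of smaller order. Let

$$
\mu=\frac{\sigma(\sigma+1)}{2\sigma+1},\qquad A=\frac{\eta^{(\sigma+1)/(2\sigma+1)}}{1+\eta}.
$$

**Theorem 3.** *Let $m\in\{1,2\}$ and $k,b\ge1$. For games over the one-sided family $\mathcal H_m[1,k]$, the largest constant $\rho$ such that $C(q)\ge\rho\,C(z)$ for all equilibria $z$ and $b$-routings $q$ is*

$$
\rho_m(b)=\min_{\substack{x,y,s\ge0\\x+y+s=1}}\Big\{T(bx,s)+T\big(b(y+s),\,\ell_{m,k}(x,y)\big)\Big\}. \tag{10}
$$

*For $m=1$ the minimum is attained with $y=0$. The PoA is $P_m(k)=1/\rho_m(1)$, and for fixed $\sigma$,*

$$
P_m(k)=(A+o(1))\,(mk)^{\mu}\qquad(k\to\infty). \tag{11}
$$

*Proof.* We first bound $\Phi_p$.

**Lemma 3.** *For $\mathcal H_m[1,k]$, we have $\Phi_p(\alpha)\le\max\{p_1^\eta,\ H_{m,k}(\alpha)\,p_2^\eta\}$. The bound with $m=2$ also holds for $\mathcal H_1[1,k]\cup\mathcal H_2[1,k]$.*

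For $p\in[0,1]^2$ and $(x,y,s)$ in the simplex, let

$$
F(p;x,y,s)=bp_1x+bp_2(y+s)-\xi s\,p_1^\eta-\xi\,\ell_{m,k}(x,y)\,p_2^\eta .
$$

By (8), $\max_pF$ is the expression minimized in (10). The function $F$ is continuous and concave in $p$. It is convex in $(x,y,s)$, because the loads (3) are concave for $r\ge1$. For a continuous concave-convex function on a product of compact convex sets, the maximum and minimum may be exchanged [18]. Hence there is one $p$ with $F(p;\cdot)\ge\rho:=\rho_m(b)$ on the whole simplex. Taking $s=0$ and $s=1$ gives

$$
b\langle p,\alpha\rangle-\xi H_{m,k}(\alpha)p_2^\eta\ge\rho\quad\text{for all }\alpha\in\Delta, \tag{12}
$$

$$
bp_2-\xi p_1^\eta\ge\rho. \tag{13}
$$

We also have $bp_1-\xi p_1^\eta\ge\rho$. This follows from (13) if $p_1\ge p_2$, and from (12) at $\alpha=(1,0)$ if $p_1<p_2$. Averaging with (13) gives $b\langle p,\alpha\rangle-\xi p_1^\eta\ge\rho$ for all $\alpha$. Together with (12) and Lemma 3, this verifies the hypothesis of (7). Example 2 shows that $\rho$ cannot be increased.

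For $m=1$, let $\rho'$ be the minimum in (10) restricted to $y=0$. The same exchange gives a $p$ with $bp_1-\xi kp_2^\eta\ge\rho'$ and $bp_2-\xi p_1^\eta\ge\rho'$. Then $bp_2-\xi p_2^\eta\ge\rho'$, by the first inequality if $p_2\ge p_1$ and by the second otherwise. Thus $F(p;\cdot)\ge\rho'$ at all three vertices of the simplex. Since $F(p;\cdot)$ is linear, $\rho\ge\rho'$, and so $\rho=\rho'$.

The following lemma completes the proof.

**Lemma 4.** *The quantity $1/\rho_m(1)$ satisfies (11).* ∎

By the last sentence of Lemma 3, the value for $m=2$ is also exact for one-sided networks that use both capacity models. For affine delays, (11) gives $P_m(k)\sim(2mk)^{2/3}/3$. For the customary degree $\sigma=4$, the exponent falls from $4$ to $20/9$.

Theorem 1 also accounts for the composition of the demand. This shows that one-sided networks can be very inefficient only when human drivers are rare on some origin-destination pair.

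**Theorem 4.** *Consider a game over $\mathcal H_1[1,k]\cup\mathcal H_2[1,k]$ in which at least a fraction $w\in(0,1]$ of the demand of every origin-destination pair is human-driven. Its PoA is at most*

$$
\frac1{T(w,1)}=\begin{cases}1/(w-\xi),&(\sigma+1)w^\sigma\ge1,\\ w^{-(\sigma+1)},&\text{otherwise.}\end{cases}
$$

*Under either capacity model, no smaller bound holds for all $k$.*

*Proof.* Every equilibrium mix has $\theta_1\ge w$. For $p=(\pi,0)$, Lemma 3 gives $\widehat\Phi_p\le\pi^\eta$. Hence $R(\theta,1)\ge T(w,1)$, and Theorem 1(a) applies. Example 3 proves the last statement. ∎

We next allow several levels of automation, ranked in the same order on every road.

**Theorem 5.** *Let $M\ge2$, and let $\mathcal H$ consist of the linear spacing functions $H(\alpha)=\langle h,\alpha\rangle$ with $k\ge h_1\ge\dots\ge h_M=1$. Put $\mu_M=\sigma-1/(\eta^M-1)$. Then*

$$
\frac{k^{\mu_M}}M\le\mathrm{PoA}\le\frac{k^{\mu_M}}{1-\xi},\qquad
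\Big(\frac{k^{\mu_M}}M\Big)^{\frac1{\sigma+1}}\le\text{bicriteria}\le(1+\xi)\,k^{\frac{\mu_M}{\sigma+1}}.
$$

*Proof.* Set $p_j=k^{-\sigma+\eta^{M-j}/(\eta^M-1)}$. Since $\sigma\eta=\sigma+1$,

$$
p_j=kp_{j+1}^\eta\quad(j<M),\qquad p_1^\eta=p_M=k^{-\mu_M}. \tag{14}
$$

As $\mu_M\ge0$, we have $1\ge p_1\ge\dots\ge p_M$. Convexity gives $\langle p,\alpha'\rangle^\eta\le\sum_l\alpha'_lp_l^\eta$, and therefore

$$
\frac{\langle p,\alpha'\rangle^\eta}{\langle h,\alpha'\rangle}\le\max_l\frac{p_l^\eta}{h_l}. \tag{15}
$$

This inequality holds for any nonnegative $p$ and positive $h$.

If $l\le j$, then $h_jp_l^\eta/h_l\le p_1^\eta=p_M\le p_j$. If $l>j$, then $h_jp_l^\eta/h_l\le kp_{j+1}^\eta=p_j$. Hence $\Phi_p(\alpha)\le\langle p,\alpha\rangle$, and (7) applies with $b=1$ and $\rho=(1-\xi)p_M$.

For the bicriteria, use the weights $p'=p/p_1$, for which $\Phi_{p'}(\alpha)\le\langle p,\alpha\rangle/p_M$. Take $b=(1+\xi)p_1/p_M=(1+\xi)k^{\mu_M/(\sigma+1)}$. Then

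$$
b\langle p',\alpha\rangle-\xi\Phi_{p'}(\alpha)\ge\langle p,\alpha\rangle/p_M\ge1,
$$

so (7) applies with $\rho=1$. Example 4 gives the lower bounds. ∎

We have $\mu_2=\mu$. Also, (3) gives $\ell_{2,k}\le\ell_{1,2k-1}$, so (10) implies $P_2(k)\le P_1(2k-1)$. This yields simple replacements for (1).

**Corollary 1.** *Under one-sided asymmetry, for all $k,\sigma\ge1$,*

$$
P_1(k)\le\frac{k^{\mu}}{1-\xi},\qquad P_2(k)\le\frac{(2k-1)^{\mu}}{1-\xi}.
$$

Finally, we treat the homogeneous networks of [16].

**Theorem 6.** *Let $\mathcal H=\{H_{1,k}\}$ with $k\ge1$, and let $\pi\in(0,1]$ be the solution of $\pi+(k-1)\xi\pi^\eta=1$. Then*

$$
\mathrm{PoA}=\frac1{\pi-\xi\pi^\eta}.
$$

*For $\sigma=1$ this is $1+k/(2\sqrt k+1)$. For fixed $\sigma$, it is asymptotic to $(\xi k)^{\sigma/(\sigma+1)}$ as $k\to\infty$.*

*Proof.* Put $\rho=\pi-\xi\pi^\eta=1-k\xi\pi^\eta$. Since $\rho\le T(1,1)=1-\xi$, we have $k\pi^\eta\ge1$. For $p=(1,\pi)$, inequality (15) then gives $\Phi_p(\alpha)\le(k\alpha_1+\alpha_2)\pi^\eta$. Hence $\langle p,\alpha\rangle-\xi\Phi_p(\alpha)\ge\rho$, and (7) applies. Example 5 attains the bound.

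For $\sigma=1$, substitute $\pi=2/(\sqrt k+1)$. As $k\to\infty$, the defining equation gives $\pi\to0$ and $\xi k\pi^\eta\to1$, which yields the asymptotic formula. ∎

Table I compares these results at the customary degree.

**Table I.** PoA for $\sigma=4$, rounded to one decimal.

| | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|
| Previous upper bound (1), for all rows below | 34.4 | 174.2 | 550.5 |
| Two-sided (Theorem 2) | 16 | 81 | 256 |
| One-sided, model 2 (Theorem 3) | 4.7 | 11.0 | 21.0 |
| One-sided, model 1 (Theorem 3) | 4.3 | 9.3 | 16.8 |
| Homogeneous, model 1 (Theorem 6) | 2.9 | 3.5 | 4.1 |

## V. ESTABLISHING LOWER BOUNDS BY EXAMPLE

A road is *calibrated at* a flow $z\ne0$ if its delay is $(\ell(\cdot)/\ell(z))^\sigma$. A *bypass* is a road of constant delay 1. Every class contains bypasses, since (4) allows $a_i=0$.

Each example below consists of parallel calibrated roads and possibly a bypass. The demand is the sum of the calibration flows. Placing each calibration flow on its road makes all delays equal to 1, so it is an equilibrium $z$ whose cost is the total demand.

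**Example 1 (Theorem 2).** We add a bypass to the two-sided network of [1]. In either capacity model, road 1 has ratio $k$ and is calibrated at $(1,0)$, and road 2 has ratio $1/k$ and is calibrated at $(0,1)$. Then $C(z)=2$.

An autonomous flow $f$ alone on road 1 has delay $(f/k)^\sigma$, as does a human-driven flow $f$ alone on road 2. Split $b$ autonomous units optimally between road 1 and the bypass, and $b$ human-driven units between road 2 and the bypass. By (9), $C(q)=2T(b,k)$.

**Example 2 (Theorem 3).** Let $x,y,s>0$ sum to 1. Road 1 has ratio $k$ and is calibrated at $(x,y)$. Road 2 has ratio 1 and is calibrated at $(0,s)$. There is also a bypass, and $C(z)=1$.

Split the $bx$ human-driven units optimally between road 2 and the bypass, and the $b(y+s)$ autonomous units between road 1 and the bypass. By (9), $C(q)$ is the expression minimized in (10). By continuity, its infimum over these networks is $\rho_m(b)$.

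**Example 3 (Theorem 4).** Let $k>1$ and $\delta=w/\sqrt k$. Road 1 has ratio $k$ and is calibrated at $(\delta,0)$. Road 2 has ratio 1 and is calibrated at $(w-\delta,1-w)$. There is also a bypass. The human-driven share is $w$, and $C(z)=1$.

Put all autonomous vehicles on road 1, and split the human drivers optimally between road 2 and the bypass. The cost is

$$
\frac{(1-w)^{\sigma+1}}{(w\sqrt k)^\sigma}+T(w,1-\delta),
$$

which tends to $T(w,1)$ as $k\to\infty$.

**Example 4 (Theorem 5).** With $p$ as in (14), let $d_j=1/p_j$. There are $M$ roads, and road $j$ is calibrated at $d_j$ units of type $j$. On road $j<M$, types $1,\dots,j$ have spacing $k$ and the others have spacing 1. On road $M$ all spacings are 1. Then $C(z)\ge d_M=k^{\mu_M}$.

Move type $j+1$ to road $j$ for each $j<M$, and type 1 to road $M$. By (14), the total delays on these roads are

$$
\frac{d_{j+1}^{\sigma+1}}{(kd_j)^\sigma}=1\qquad\text{and}\qquad\frac{d_1^{\sigma+1}}{d_M^\sigma}=1 .
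$$

This routing costs $M$, and multiplying it by $b$ gives a $b$-routing of cost $Mb^{\sigma+1}$. Both lower bounds follow.

**Example 5 (Theorem 6).** Take a bypass and one model 1 road of ratio $k$, calibrated at $(x,y)$ with $x+y=1$. By continuity, we can choose $(x,y)$ so that $y/(kx+y)=u:=(\pi/(\sigma+1))^{1/\sigma}$. Move the human drivers to the bypass. By (5), the cost falls from 1 to

$$
x+yu^\sigma=x+\pi y-\xi(kx+y)\pi^\eta=\pi-\xi\pi^\eta .
$$

For $\sigma=1$ this is, up to scaling, the one-sided example of [1]. That example is therefore extremal among homogeneous affine networks under model 1. Proposition 1 shows that, for large $k$, it is not extremal among one-sided networks.

Some of these networks also have better equilibria. With several origins, however, even selecting the best equilibrium does not improve the worst case.

**Proposition 2.** *Let $\mathcal H$ be elementwise monotone with finite asymmetry. The PoA of the class of all games over $\mathcal H$ is approached by games with one destination, several origins, and a unique equilibrium.*

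*Proof.* Take a network, a demand $\theta$ and routings $z,q$ from Theorem 1(b) with $b=1$. Fix $\gamma\in(0,1)$. For $n=0,\dots,N$, create a copy $(n,i)$ of each road $i$, with delay $\gamma^nc_i$, leading from a node of its own to the common destination.

For every $n,i,i'$, create an origin in layer $n$ whose type $j$ demand is $z_i^jq_{i'}^j/\theta_j$, or zero if $\theta_j=0$. Connect it by zero-delay links to its *home* road $(n,i)$ and, if $n\ge1$, to the road $(n-1,i')$. When everyone stays home, road $(n,i)$ carries $z_i$ and has delay $\gamma^n$. This is an equilibrium of cost $\sum_{n=0}^N\gamma^n$.

In any equilibrium, all delays in layer $n$ are at most $\gamma^n$. To see this, use downward induction on $n$. A road $(n,i)$ with larger delay would attract no users from layer $n+1$. It would then carry at most $z_i$, contradicting monotonicity.

Users in layer 0 must stay home. If those in layer $n-1$ stay home, every delay in that layer is at least $\gamma^{n-1}>\gamma^n$, so those in layer $n$ stay home too. The equilibrium is therefore unique.

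Sending all users in layers $n\ge1$ to their other road costs $C(z+q)+C(q)\sum_{n=1}^{N-1}\gamma^n$, where $C$ refers to the original parallel network. As $\gamma\to1$ and then $N\to\infty$, the ratio of the two costs tends to $1/C(q)$. By Theorem 1, this can be made arbitrarily close to the PoA. ∎

Applied to $\mathcal H_1[1/k,k]$ and $\mathcal H_m[1,k]$, this covers the PoA values in Theorems 2 and 3.

## VI. CONCLUSION

We have closed the gap left in [1] by determining the PoA and bicriteria of its model for every degree and asymmetry. The growth rate $k^\sigma$ requires roads on which autonomous vehicles take more space than human-driven ones. Without such roads the rate is $k^{\sigma(\sigma+1)/(2\sigma+1)}$, and a minimum share of human drivers on every origin-destination pair then gives a bound independent of $k$.

Our results assume separable delays, inelastic demand, and equal delays for all types on a road. For a prescribed mix, we have proved exactness only for elementwise monotone loads. Under capacity model 2 with ratios below $1/2$, Theorem 1(a) still holds, but we have not shown that parallel networks match it for every mix.

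## VII. APPENDIX

### A. Proof of Lemma 1

The claim is immediate if $q=0$. If $\ell(q)\ge\ell(z)$, which includes the case $z=0$, it follows from $c(q)\ge c(z)$ and $\langle p,q\rangle\le|q|$.

Otherwise, put $u=\ell(q)/\ell(z)\in(0,1)$, $\alpha=z/|z|$ and $\alpha'=q/|q|$. Since the degree of $c$ is at most $\sigma$ and its coefficients are nonnegative, $c(q)\ge u^\sigma c(z)$. Also $|q|=u|z|H(\alpha)/H(\alpha')$. By (5),

$$
c(z)\langle p,q\rangle-|q|c(q)\le|z|c(z)\frac{H(\alpha)}{H(\alpha')}\,u\big(\langle p,\alpha'\rangle-u^\sigma\big)\le\xi|z|c(z)\,\Phi_p(\alpha).\qquad∎
$$

### B. Proof of Lemma 2

A single bypass gives a configuration for any $d$, so $0\le V(d)<\infty$.

Let $\lambda\in(0,1)$. We scale a configuration by $\lambda$ by multiplying its flows by $\lambda$ and replacing each $c_i(\cdot)$ with $c_i(\cdot/\lambda)$. Since loads are homogeneous, this preserves the form (4). It leaves all delays unchanged and multiplies $C(q)$ by $\lambda$.

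Given configurations for $d$ and $d'$, scale them by $\lambda$ and $1-\lambda$ and place them in parallel. The result is a configuration for $\lambda d+(1-\lambda)d'$, and its cost is the corresponding average of the two costs. Thus $V$ is convex. Being finite, it has a subgradient at every point.

Let $e_j$ be the $j$th unit vector. By definition, $V(d-e_j)\le V(d)$. Adding a bypass with $z_i=0$ and $q_i=e_j$ shows that $V(d+e_j)\le V(d)+1$. For a subgradient $p$ at $d$, these two inequalities give $p_j\ge0$ and $p_j\le1$. ∎

### C. Proof of Lemma 3

Let $H=H_{m,r}$ with $1\le r\le k$. Since $(\alpha_2')^m\le\alpha_2'$, we have $H(\alpha')\ge r\alpha_1'+\alpha_2'$. Inequality (15) with $h=(r,1)$ gives

$$
\frac{H(\alpha)}{H(\alpha')}\langle p,\alpha'\rangle^\eta\le\max\Big\{\frac{H(\alpha)}r\,p_1^\eta,\ H(\alpha)\,p_2^\eta\Big\}.
$$

Now use $H(\alpha)\le r$ in the first term and $H(\alpha)\le H_{m,k}(\alpha)\le H_{2,k}(\alpha)$ in the second. ∎

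### D. Proof of Lemma 4

For $v>0$, let $g_k(v)=v^{-\sigma-1}+(v/k)^\sigma$. This function is minimized at $v_k=(\eta k^\sigma)^{1/(2\sigma+1)}$, where

$$
g_k(v_k)=(1+\eta)v_k^{-\sigma-1}=\frac1{Ak^\mu}.
$$

*Capacity model 1.* Put $y=0$ and $v=s/x$ in (10). By homogeneity and continuity,

$$
\rho_1(1)=\inf_{v>0}\frac{T(1,v)+T(v,k)}{1+v}.
$$

By (9), the quotient is at most $g_k(v)$. Hence $P_1(k)\ge Ak^\mu$, and $\rho_1(1)\to0$ as $k\to\infty$.

The quotient tends to 1 as $v\to0$ and as $v\to\infty$, so for large $k$ it has a minimizer $v=v(k)$. Since $T(1,\cdot)$ is positive and continuous, $T(1,v)/(1+v)\to0$ forces $v\to\infty$. Then

$$
\frac{T(v,k)}{1+v}=\frac v{1+v}\,T(1,k/v)\to0
$$

forces $k/v\to\infty$. For large $k$, both values of $T$ are therefore given by the first case of (8). It follows that

$$
P_1(k)=\frac{1+1/v}{g_k(v)}\le(1+o(1))Ak^\mu .
$$

*Capacity model 2.* By (3), $\ell_{2,k}\le\ell_{1,2k-1}$. Since $T$ is nonincreasing in its second argument,

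$$
P_2(k)\le P_1(2k-1)=(A+o(1))(2k)^\mu .
$$

For the reverse inequality, let $v=v_{2k}$, which tends to infinity, and take $(x,y,s)$ proportional to $(1,\sqrt v,v)$ in (10). By (3),

$$
\ell_{2,k}(1,\sqrt v)\ge k+(k-1)\frac{\sqrt v}{1+\sqrt v}=(2-o(1))k .
$$

Using (9), we obtain

$$
\rho_2(1)\le\frac1v\left(v^{-\sigma}+\frac{(v+\sqrt v)^{\sigma+1}}{\ell_{2,k}(1,\sqrt v)^\sigma}\right)\le(1+o(1))\,g_{2k}(v)=\frac{1+o(1)}{A(2k)^\mu}.\qquad∎
$$
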